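\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp threshold for active learning of two communities\\ under arbitrary latent geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning has been analyzed for the stochastic block model and for the geometric block model on the circle, each time with an algorithm built for the model. We ask how many label queries are needed to recover two communities exactly when the geometry is arbitrary and unknown. Nodes have independent hidden features, and edges are independent given the features, with arbitrary probabilities. We assume only that, whatever its feature, a node has in expectation at least $\theta_1\log n$ neighbors in its own community, at most $\theta_2\log n$ in the other, and $O(\log n)$ in total, for constants $\theta_1>\theta_2>0$.

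If $(\theta_1-\theta_2)\log(\theta_1/\theta_2)>1$, a single polynomial-time algorithm, given only the graph and a query budget, recovers every label with high probability using $O(n\log\log n/\log n)$ queries in expectation. Some geometries require $\Omega(n/\log n)$ queries. If $(\theta_1-\theta_2)\log(\theta_1/\theta_2)<1$, the stochastic block model already requires $\Omega(n)$. Thus no geometry in this class has a higher threshold for sub-linear active learning than the stochastic block model.

The same algorithm works on any fixed graph of maximum degree $\Delta$ in which each node has at least $\beta\ge1$ more neighbors in its own community than in the other. There it uses $O(\min\{n,\,n\Delta\log(\Delta+1)/\beta^2\})$ expected queries, however large the cut is. This is worst-case optimal up to the logarithm.
\end{abstract}

\section{Introduction}

In active community detection, we observe a graph whose nodes belong to hidden communities, and we may query the labels of nodes of our choice. The aim is exact recovery of all $n$ labels from $o(n)$ queries.

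Gadde et al.~\cite{gadde} showed that this is possible in the stochastic block model (SBM) for a range of parameters in which unsupervised recovery fails. They named models with geometry as a next step. Geometry matters because real networks are transitive: two neighbors of a node are often adjacent, which rarely happens in a sparse SBM. The geometric block model (GBM) of Galhotra et al.~\cite{gmps18,gmps23} captures this by placing the nodes at hidden positions on a circle and joining nearby pairs. Chien, Tulino and Llorca~\cite{ctl} combined motif-counting with label queries and obtained sub-linear query complexity in part of the parameter range of the GBM.

Their work raises two questions. First, they compared the GBM and the SBM with the same expected degrees, found that the available guarantees for the GBM needed much stronger communities, and concluded that the GBM is the harder model. Can transitivity really obstruct recovery? Second, they observed that guarantees for arbitrary graphs are too pessimistic in these models, while their own algorithms rely on the exact distribution of triangle counts on the circle. The geometry of a real network is unknown. Is there an algorithm that needs few queries whatever the geometry is?

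\subsection{Contributions}

We answer both questions for two communities at logarithmic degree. We consider all models with independent hidden features and conditionally independent edges in which, given its feature, each node expects at least $\theta_1\log n$ neighbors in its own community, at most $\theta_2\log n$ in the other, and $O(\log n)$ in total (Definition~\ref{def:lbm}). For constants $\theta_1>\theta_2>0$, put
\[
I(\theta_1,\theta_2)=(\theta_1-\theta_2)\log(\theta_1/\theta_2).
\]

If $I>1$, one polynomial-time algorithm achieves exact recovery in all these models with $O(n\log\log n/\log n)$ expected queries (Theorem~\ref{thm:main}). It is not told the feature space, the connection rule or the features. The bound is optimal for the class up to the factor $\log\log n$. If $I<1$, the SBM needs linearly many queries (Theorem~\ref{thm:lower}). So transitivity can raise the number of queries to order $n/\log n$, but it cannot raise the threshold at which $o(n)$ queries suffice.

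The algorithm also has a guarantee that involves no random model. If the maximum degree is $\Delta$ and every node has a majority of at least $\beta\ge 1$ in its own community, then $O(n\Delta\log(\Delta+1)/\beta^2)$ expected queries suffice. In the worst case, $\Omega(\min\{n,n\Delta/\beta^2\})$ are necessary (Theorem~\ref{thm:graphs}). The upper bound is sub-linear once $\beta\gg\sqrt{\Delta\log(\Delta+1)}$, even if every node lies on the cut.

The difficulty is to be exactly right. A majority vote over a sparse sample labels most nodes correctly. In a transitive graph, however, its errors can form dense groups whose members confirm one another. With $o(\log n)$ random samples per neighborhood, a group of size $O(\log n)$ is missed with probability $n^{-o(1)}$, and there may be $n^{1-o(1)}$ places for one to hide. Moreover, when $I$ is close to $1$, many nodes disagree with the majority of their neighbors even under the true labels.

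Two ideas overcome this. We show that on every small ball of the graph, a bounded reweighting of the majority vote separates the two communities, apart from nodes of low degree. We then use the perceptron algorithm to describe each small hidden group of errors exactly by a short signed sum of motif counts. These descriptions are few enough to list, and few queries meet all the sets they describe.

\subsection{Related work}

\textbf{Active learning in random graph models--}
In our normalization, Gadde et al.~\cite{gadde} give a sub-linear bound for the SBM when $2(\theta_1-\theta_2)>1/3+\sqrt{2(\theta_1+\theta_2)+1/9}$, and a polynomial lower bound below the unsupervised threshold. We borrow their step of querying the nodes with the weakest majorities. Chien et al.~\cite{ctl} treat the GBM on the circle under $\theta_1\ge\max\{2\theta_2,2\}$ and further conditions. Where their bounds apply, they are polynomially smaller than ours. Theorem~\ref{thm:lower} shows that such savings are impossible for general geometries. Basu et al.~\cite{basu} study queries that reveal edges instead of labels.

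\textbf{Modeling transitivity--}
Unsupervised recovery in the GBM is studied in~\cite{gmps18,gmps23}. Yu and Su~\cite{yusu} recently improved the sufficient condition on the circle, and for large $\theta_2$ their condition is weaker than the one needed in the SBM. For Euclidean random graphs~\cite{sb}, sharp thresholds have been established with observed positions~\cite{gnw,gj}. All these results use a specified geometry.

\textbf{Active learning on arbitrary graphs--}
The guarantees of~\cite{gb,cgvz} and of the $S^2$ algorithm~\cite{s2} grow with the size of the cut or of its boundary. In the SBM and the GBM considered here, almost all nodes are on the boundary. Bressan et al.~\cite{bressan} use label queries for a different task, finding adversarially corrupted nodes. Classifying by the majority of a random sample is classical for dense instances~\cite{akk,bbv}, including locally stable cuts~\cite{bdls}. Balcan et al.~\cite{bbbct} enumerate cohesive communities from small samples of their members.

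\textbf{Tools--}
We use the perceptron bound~\cite{novikoff} as a sample compression scheme~\cite{fw}, in the spirit of the fingerprints of Kleitman and Winston~\cite{kw}. We count connected configurations as in Beck's work on the local lemma~\cite{beck}, and we use Maurey's sampling argument~\cite{pisier}. The lower bound for fixed graphs rests on a first-moment count of friendly partitions, which Minzer, Sah and Sawhney~\cite{mss} carry out much more precisely.

\section{Notation and the latent block model}

Let $G$ be a graph on $[n]$ with adjacency matrix $\mathbf A$, rows $A_v$ and maximum degree $\Delta\ge1$. Put $D=\Delta+1$. Distances and balls refer to the graph metric, so a ball of radius $r$ has at most $D^r$ nodes. Norms are Euclidean and logarithms are natural. The motif count $T^{uv}=\ip{A_u}{A_v}$ is the number of common neighbors of $u$ and $v$. For an edge $(u,v)$, it is the number of triangles on that edge.

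The true labeling is $\sigma\in\{\pm1\}^n$, and a query to $v$ returns $\sigma_v$. Queries may be adaptive. Exact recovery means returning $\sigma$. The \emph{margin} of $v$ under a labeling $\tau$ is
\[
m_v(\tau)=\tau_v\ip{\tau}{A_v},
\]
the number of neighbors that agree with $v$ minus the number that disagree.

\begin{definition}[Latent block model]\label{def:lbm}
A latent block model consists of a labeling $\sigma$, independent features $X_1,\dots,X_n$ in arbitrary measurable spaces, and a measurable function $W_{uv}$ with values in $[0,1]$ for each pair of nodes. Given the features, each pair is joined independently with probability $W_{uv}(X_u,X_v)$.

The model belongs to $\mathcal M_n(\theta_1,\theta_2,M)$ if, for every node $v$ and every value of $X_v$, the conditional expected number of neighbors of $v$ is
\begin{itemize}
\item at least $\theta_1\log n-1$ in its own community,
\item at most $\theta_2\log n$ in the other community, and
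\item at most $M\log n$ in total.
\end{itemize}
Throughout, $\theta_1>\theta_2>0$ and $M\ge\theta_1+\theta_2$ are constants. Everything else may depend on $n$.
\end{definition}

\begin{remark}
For balanced $\sigma$, the SBM with edge probabilities $2\theta_1\log n/n$ within communities and $2\theta_2\log n/n$ across belongs to the class. So does the GBM with radii $\theta_1\log n/n$ and $\theta_2\log n/n$ on the circle of unit length. These are the matched models of~\cite{ctl}. Subject to the three conditions, the class also allows any dimension, soft connection rules, non-uniform densities, unequal degrees and unequal community sizes.
\end{remark}

\subsection{Limits of unsupervised and active learning}

Without queries, the threshold for exact recovery in the SBM is $(\sqrt{\theta_1}-\sqrt{\theta_2})^2=1$~\cite{abh,mns}. Table~\ref{tbl} adds our threshold to the comparison made in~\cite{ctl}. Its first row is a sufficient condition for one algorithm, since improved in~\cite{yusu}. The other two rows are sharp.

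\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\theta_2$ & 1&2&3&4&5\\
\midrule
GBM, no queries, triangle counting~\cite{gmps23} & 8.96&12.63&15.9&18.98&21.93\\
SBM, no queries & 4&5.83&7.46&9&10.47\\
All of $\mathcal M_n$, $o(n)$ queries (this work) & 2.24&3.66&4.98&6.24&7.48\\
\bottomrule
\end{tabular}
\caption{The value of $\theta_1$, rounded, above which exact recovery is guaranteed.}\label{tbl}
\end{table}

\section{Active learning algorithm in the latent block model}

The algorithm has one parameter, a rate $p\in(0,1]$ that sets the query budget. Phase 1 computes a provisional labeling $\tau$. Phase 2 tries to query one node in each group of errors of $\tau$. Phase 3 explores every group that has been found.

Phase 2 sets aside the nodes of smallest degree and smallest margin. Among the remaining nodes $V'$, it lists the sets that could be groups of errors.

\begin{definition}[Template]\label{def:template}
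Fix $\tau$ and $V'$. A template of length $t$ consists of
\begin{itemize}
\item nodes $v_1,\dots,v_t$, with repetitions allowed and consecutive nodes at distance at most $7$;
\item marks $c_1,\dots,c_t\in\{\ast,-1,0,1\}$;
\item an integer $1\le g\le\Delta$ and a threshold $h$.
\end{itemize}
Its region $U$ is the union of the balls of radius $2$ around the nodes marked $\ast$. The score of $v\in U$ is
\[
s(v)=g\ip{\tau}{A_v}+\sum_{i:\,c_i\neq\ast}c_i\,T^{v_iv},
\]
and $h$ is one of these scores or $+\infty$. The template predicts $+1$ at $v$ if $s(v)\ge h$, and $-1$ otherwise. Its \emph{candidate set} $Z$ consists of the nodes of $U\cap V'$ at which the prediction differs from $\tau$. The template is \emph{admissible} if
\[
t\le\frac{\log n}{12\log D}\qquad\text{and}\qquad p|Z|\ge24\,t\log D .
\]
\end{definition}

\begin{algorithm2e}[ht]
\caption{Sampling with motif templates}\label{alg}
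\DontPrintSemicolon
\KwIn{Graph $G$, rate $p$.}
\KwOut{Estimated labels $\hat\sigma$.}
\textbf{Phase 1:} Query a set $L_1$ that contains each node independently with probability $p$.\;
Set $\tau_v=+1$ if $\sum_{u\in L_1}A_{uv}\sigma_u\ge0$, and $\tau_v=-1$ otherwise.\;
\textbf{Phase 2:} Query the $\lfloor pn\rfloor$ nodes of smallest degree and the $\lfloor pn\rfloor$ nodes of smallest margin $m_v(\tau)$. Let $V'$ be the set of nodes on neither list.\;
Query an independent sample $L_2$, drawn like $L_1$.\;
For each admissible template with $Z\cap L_2=\emptyset$, query one node of $Z$.\;
\textbf{Phase 3:} While some queried node $v$ has $\sigma_v\ne\tau_v$ and an unqueried node within distance $3$, query the ball of radius $3$ around $v$.\;
Return $\hat\sigma_v=\sigma_v$ at the queried nodes and $\hat\sigma_v=\tau_v$ elsewhere.\;
\end{algorithm2e}

By Lemma~\ref{lem:count} below, at most $2n^{11/6}$ templates have admissible length. Hence the algorithm runs in polynomial time on every graph.

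\section{Analysis of the algorithm}

We state the results first and then derive the two upper bounds from one proposition about fixed graphs. The lemmas and the lower bounds are proved in the Supplement.

\begin{theorem}\label{thm:main}
Assume $I(\theta_1,\theta_2)>1$. There is a constant $C_0=C_0(\theta_1,\theta_2,M)$ such that the following holds for large $n$, uniformly over $\mathcal M_n(\theta_1,\theta_2,M)$. If $C_0\log\log n/\log n\le p\le1$, then Algorithm~\ref{alg} makes at most $7pn$ queries in expectation and returns $\sigma$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n$ be even and let $\sigma$ be a uniformly random balanced labeling. The following statements hold for every algorithm, adaptive or randomized, even if it knows the connection rule.
\begin{enumerate}
\item[(i)] Assume $I(\theta_1,\theta_2)<1$ and fix $c>0$. In the SBM, the probability of returning $\sigma$ after at most $(1/2-c)n$ queries is $o(1)$.
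\item[(ii)] For all $\theta_1>\theta_2>0$, there is a connection rule giving models in $\mathcal M_n(\theta_1,\theta_2,\theta_1+\theta_2)$ for which the probability of returning $\sigma$ after at most $n/(4(\theta_1-\theta_2)\log n)$ queries is $o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:graphs}
\leavevmode
\begin{enumerate}
\item[(i)] Let $G$ and $\sigma$ be arbitrary, with $m_v(\sigma)\ge\beta\ge1$ for all $v$. If $480\,\Delta\log(\Delta+1)/\beta^2\le p\le1$, then Algorithm~\ref{alg} makes at most $6pn$ queries in expectation and returns $\sigma$ with probability at least $1-2/n$.
\item[(ii)] There is an absolute constant $c>0$ with the following property. For all integers $1\le\beta\le\Delta$, there are arbitrarily large graphs of maximum degree at most $\Delta$, each with a distribution on labelings whose margins are all at least $\beta$, such that every algorithm returns $\sigma$ within $q=cn\min\{1,\Delta/\beta^2\}$ queries with probability at most $2^{-q}$.
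\end{enumerate}
\end{theorem}

\begin{remark}
With $p=(\log\log n)^2/\log n$, Theorem~\ref{thm:main} gives exact recovery from $o(n)$ queries whenever $I>1$, with no knowledge of $\theta_1$, $\theta_2$ or $M$. The threshold is sharp for the class as a whole, and a particular geometry may have a lower one. We do not settle the boundary case $I=1$ or the gap of $\log\log n$ between the bounds. The constants are not optimized.
\end{remark}

\subsection{Analysis on a fixed graph}

\begin{proposition}\label{prop}
Fix $G$, $\sigma$ and $p\in(0,1]$. Suppose there are numbers $d,K\ge0$ and $1\le\mu\le\beta$ such that
\begin{equation}\label{eq:kappa}
p\kappa\ge120\log D,\qquad\text{where }\ \kappa=\frac{\mu^2}{(K+2)^2\Delta},
\end{equation}
and the following conditions hold.
\begin{enumerate}
\item[(A1)] At most $pn/(2D^3)$ nodes have degree less than $d$ or margin $m_v(\sigma)<\beta$.
\item[(A2)] Every node has $m_v(\sigma)\ge2\mu-\beta$.
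\item[(A3)] For every ball of radius $14\log n/(p\mu)$ there is $\xi\in\mathbb R^n$ with $\|\xi\|\le K\sqrt\mu$ such that
\[
\ip{\sigma+\xi}{A_y-A_u}\ge2\mu
\]
for all nodes $y,u$ in the ball that have degree at least $d$ and labels $\sigma_y=+1$, $\sigma_u=-1$.
\end{enumerate}
Then Algorithm~\ref{alg} makes at most $6pn$ queries in expectation and returns $\sigma$ with probability at least $1-2/n$.
\end{proposition}

Condition (A1) forces $\beta\le\Delta$. Therefore $\kappa\le\mu/4$ and $p\ge1/D$.

Let $F=\{v:\tau_v\ne\sigma_v\}$ be the set of errors of Phase 1. Join two errors when their distance is at most $3$, and call the resulting components \emph{clusters}. We need three lemmas, the first and third under the hypotheses of the proposition.

\begin{lemma}\label{lem:phase1}
We have $\E|F|\le pn/D^3$. With probability at least $1-1/n$, every $v\in V'$ has degree at least $d$ and $m_v(\tau)\ge\beta$.
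\end{lemma}

\begin{lemma}\label{lem:count}
There are at most $nD^{10t}$ templates of length $t$.
\end{lemma}

\begin{lemma}\label{lem:compress}
Suppose that every $v\in V'$ has degree at least $d$ and $m_v(\tau)\ge\beta$. Then every cluster $S\subseteq V'$ with $p|S|\le2\log n$ is the candidate set of an admissible template.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
If one node of a cluster is queried, Phase 3 queries the whole cluster. It therefore suffices to query one node of each cluster.

Condition on $L_1$, which determines $\tau$, $V'$, the clusters and the templates. Assume the event of Lemma~\ref{lem:phase1}. A cluster not contained in $V'$ meets one of the two lists of Phase 2. A cluster with $p|S|>2\log n$ misses $L_2$ with probability at most $n^{-2}$, and there are at most $n$ clusters. Every other cluster is the candidate set of an admissible template by Lemma~\ref{lem:compress}, so Phase 2 queries one of its nodes. The failure probability is at most $2/n$.

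The two samples and the two lists cost at most $4pn$ queries in expectation. The candidate set of an admissible template of length $t$ misses $L_2$ with probability at most $e^{-p|Z|}\le D^{-24t}$. By Lemma~\ref{lem:count}, the templates cost at most $n\sum_{t\ge1}D^{-14t}\le pn$ queries in expectation. Phase 3 costs at most $D^3|F|$, whose expectation is at most $pn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}(i)]
Take $\mu=\beta$ and $d=K=0$, so that $\kappa=\beta^2/(4\Delta)$. Conditions (A1) and (A2) are immediate. Condition (A3) holds with $\xi=0$, because $\ip{\sigma}{A_y-A_u}=m_y(\sigma)+m_u(\sigma)\ge2\beta$.
\end{proof}

\subsection{Analysis in the latent block model}

Write $\ell=\log n$, $I=1+2\delta$ with $\delta>0$, and $M'=e^2M+2$. For a small constant $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:params}
\mu=\epsilon\ell,\qquad\beta=(\theta_1-\theta_2-\epsilon)\ell,\qquad d=(\theta_1-\epsilon)\ell .
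\end{equation}
The first lemma provides (A1) and (A2).

\begin{lemma}\label{lem:degrees}
Assume $3\epsilon\log(\theta_1/\theta_2)\le\delta$. There is $c>0$ such that, for large $n$, the following hold with probability at least $1-n^{-c}$: $\Delta\le M'\ell$; at most $n^{1-c}$ nodes have degree less than $d$ or margin $m_v(\sigma)<\beta$; and every node has $m_v(\sigma)\ge2\mu-\beta$.
\end{lemma}

The main work is (A3). We must exclude that an average of rows $A_y$ from one community closely resembles an average of rows $A_u$ from the other.

A \emph{$k$-configuration} is a pair of tuples $(y_1,\dots,y_k)$ and $(u_1,\dots,u_k)$, with repetitions allowed, such that $\sigma_{y_i}=+1$ and $\sigma_{u_i}=-1$. For a node $w$, let $O_w$ be the fraction of the entries adjacent to $w$ in the tuple with label $\sigma_w$. Let $C_w$ be the same fraction in the other tuple. Define
\begin{equation}\label{eq:Lambda}
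z=\frac1k\sum_{i=1}^k(A_{y_i}-A_{u_i}),\qquad
\Lambda=\prod_{w\in[n]}\bigl(1+\rho C_w-\lambda O_w\bigr),
\end{equation}
where $\rho=(\theta_1-\theta_2)/\theta_2$ and $\lambda=(\theta_1-\theta_2)/\theta_1$. Every factor lies in $[\theta_2/\theta_1,\theta_1/\theta_2]$.

\begin{lemma}\label{lem:upper}
Fix $k$. With probability at least $1-n^{-\delta/3+o(1)}$, every $k$-configuration contained in a connected subgraph with at most $\delta\ell/(3\log\ell)$ nodes satisfies $\Lambda<n^{1+\delta}$.
\end{lemma}

\begin{lemma}\label{lem:lowerLambda}
There is $B=B(\theta_1,\theta_2,M)$ with the following property. Suppose $\Delta\le M'\ell$. If a configuration has all its degrees at least $d$, $\ip\sigma z\le3\mu$ and $\|z\|\le2\sqrt\mu$, then $\log\Lambda\ge(I-B\sqrt\epsilon)\,\ell$.
\end{lemma}

\begin{remark}
The weights in $\Lambda$ satisfy $\rho\theta_2=\lambda\theta_1$. This makes the mean of $\Lambda$ small under every geometry, using only the expected degrees. Lemma~\ref{lem:lowerLambda} says that a configuration whose two sides look alike gives $\Lambda$ a value of about $n^{I}$ or more. Thus the exponent that governs a single misleading node in the SBM also controls misleading groups of nodes in every geometry.
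\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\epsilon\in(0,1]$ with $2\epsilon<\theta_1-\theta_2$, $3\epsilon\log(\theta_1/\theta_2)\le\delta$ and $B\sqrt\epsilon\le\delta$. Then put
\[
K=\frac{4M'}{\epsilon},\qquad k=\lceil K^2\rceil,\qquad
C_0=\max\Bigl\{\frac{240(K+2)^2M'}{\epsilon^2},\ \frac{100k}{\epsilon\delta}\Bigr\}.
\]
Suppose the events of Lemmas~\ref{lem:degrees} and~\ref{lem:upper} hold. For large $n$ we have $1\le\mu\le\beta$ and $\log D\le2\log\ell$. Hence \eqref{eq:kappa}, (A1) and (A2) hold.

To verify (A3), fix a ball of radius
\[
r=\frac{14\ell}{p\mu}\le\frac{14\ell}{C_0\epsilon\log\ell}.
\]
Let $\mathcal Z$ be the convex hull of the vectors $A_y-A_u$ over the pairs $(y,u)$ in (A3). If there is no such pair, there is nothing to prove. We claim that
\begin{equation}\label{eq:claim}
\ip{\sigma}{\bar z}+K\sqrt\mu\,\|\bar z\|\ge2\mu\qquad\text{for all }\bar z\in\mathcal Z .
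\end{equation}

Suppose $\bar z$ violates \eqref{eq:claim}. Then $\ip\sigma{\bar z}<2\mu$. Since $|\ip\sigma{\bar z}|\le2M'\ell$, we also have $K\sqrt\mu\|\bar z\|<4M'\ell=K\mu$, so $\|\bar z\|<\sqrt\mu$.

Write $\bar z$ as the mean of $A_y-A_u$ under a distribution on pairs. Draw $k$ pairs independently from it, and form $z$ as in \eqref{eq:Lambda}. Then
\[
\E\Bigl[\frac{\|z-\bar z\|^2}{\mu}+\frac{\ip{\sigma}{z-\bar z}^2}{\mu^2}\Bigr]
\le\frac1k\Bigl(\frac{2M'}{\epsilon}+\frac{4M'^2}{\epsilon^2}\Bigr)\le1 .
\]
So some $k$-configuration in the ball, with all degrees at least $d$, has $\ip\sigma z\le3\mu$ and $\|z\|\le2\sqrt\mu$. By Lemma~\ref{lem:lowerLambda}, it has $\Lambda\ge n^{1+\delta}$.

Joining its nodes to the center of the ball by shortest paths gives a connected subgraph with at most $2kr+1\le\delta\ell/(3\log\ell)$ nodes, for large $n$. This contradicts Lemma~\ref{lem:upper} and proves \eqref{eq:claim}.

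By the minimax theorem for bilinear functions on compact convex sets,
\[
\max_{\|\xi\|\le K\sqrt\mu}\ \min_{\bar z\in\mathcal Z}\ip{\sigma+\xi}{\bar z}
=\min_{\bar z\in\mathcal Z}\bigl(\ip\sigma{\bar z}+K\sqrt\mu\|\bar z\|\bigr)\ge2\mu ,
\]
which is (A3). Proposition~\ref{prop} therefore applies outside an event of probability $n^{-\Omega(1)}$. That event adds at most $n^{1-\Omega(1)}\le pn$ to the expected number of queries. All the estimates depend only on $\theta_1$, $\theta_2$ and $M$.
\end{proof}

\section*{Supplement}

\section{Proof of Lemma~\ref{lem:phase1}}

Call the nodes counted in (A1) exceptional. Let $v$ be any other node, with $x$ neighbors in its own community and $x'$ in the other. Then $x-x'\ge\beta$ and $x+x'\le\Delta$. The Chernoff bound gives
\[
\Prob(\tau_v\ne\sigma_v)\le\inf_{s>0}e^{px(e^{-s}-1)+px'(e^s-1)}
=e^{-p(\sqrt x-\sqrt{x'})^2}\le e^{-p\beta^2/(2\Delta)}\le D^{-240},
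\]
where the last step uses $\beta^2/(2\Delta)\ge2\kappa$ and \eqref{eq:kappa}. The set $F'$ of non-exceptional errors thus has $\E|F'|\le nD^{-240}$. As $p\ge1/D$, this and (A1) give $\E|F|\le pn/D^3$.

Errors at nodes more than distance $2$ apart are independent, so $\operatorname{Var}|F'|\le D^2\,\E|F'|$. By Chebyshev's inequality,
\[
\Prob\Bigl(|F'|>\frac{pn}{2D^3}\Bigr)\le\frac{nD^{-238}}{(n/(4D^4))^2}\le\frac1n .
\]
Outside this event, $|F|\le pn/D^3$.

A node with $m_v(\tau)<\beta$ is either exceptional or within distance $1$ of $F$. There are at most $pn/(2D^3)+pn/D^2\le pn$ such nodes, so the list of smallest margins contains all of them. By (A1), the list of smallest degrees contains all nodes of degree less than $d$. \qed

\section{Proof of Lemma~\ref{lem:count}}

There are at most $nD^{7(t-1)}$ sequences of nodes and $4^t\le D^{2t}$ choices of marks. There are at most $D$ values of $g$ and at most $tD^2+1\le tD^3$ values of $h$. The product is at most $ntD^{9t}\le nD^{10t}$. \qed

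\section{Proof of Lemma~\ref{lem:compress}}

\textbf{Step 1: the cluster is dense.}
Let $v\in S$. Since $\tau_v=-\sigma_v$ and $m_v(\tau)\ge\beta$, we have $\sigma_v\ip\tau{A_v}\le-\beta$. Together with (A2), this gives
\[
2\mu\le\sigma_v\ip{\sigma-\tau}{A_v}\le2\,|\{w\in F:A_{vw}=1\}| .
\]
An error adjacent to $v$ belongs to $S$. So each node of $S$ has at least $\mu$ neighbors in $S$, and in particular $|S|\ge\mu$.

\textbf{Step 2: the region.}
Let $R$ be a maximal subset of $S$ with pairwise distances at least $3$. Its nodes have disjoint neighborhoods, so $|R|\le|S|/\mu$. Let $U$ be the union of the balls of radius $2$ around the nodes of $R$. By maximality, $S\subseteq U$.

The set $S$ is connected by steps of length at most $3$, so $R$ is connected by steps of length at most $7$. Hence $U$ lies in a ball of radius $7|R|\le14\log n/(p\mu)$. Let $\xi$ be the vector given by (A3) for this ball.

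Every node of $U$, and every neighbor of such a node, is within distance $3$ of $S$. Any error among these nodes therefore belongs to $S$. This has two consequences. First, $F\cap U=S$. Second, let $f$ equal $\sigma-\tau$ on $S$ and $0$ elsewhere. Then $\ip{\tau+f}{A_v}=\ip\sigma{A_v}$ for all $v\in U$.

Call $(y,u)$ an \emph{opposite pair} if $y,u\in U\cap V'$, $\sigma_y=+1$ and $\sigma_u=-1$. With $w^*=f+\xi$, we obtain
\begin{equation}\label{eq:target}
\ip{\tau+w^*}{A_y-A_u}\ge2\mu\quad\text{for every opposite pair},
\end{equation}
and
\[
\|w^*\|\le2\sqrt{|S|}+K\sqrt\mu\le(K+2)\sqrt{|S|}.
\]

\textbf{Step 3: a short description of the labels.}
Let $g=\lceil\Delta/\mu\rceil$. Since $1\le\mu\le\Delta$, we have $g\le\Delta$ and $\Delta/\mu\le g\le2\Delta/\mu$.

Consider the following procedure, which is used only in the analysis. Start from $w=0$. While some opposite pair satisfies $\ip{\tau+w}{A_y-A_u}\le0$, add $(A_y-A_u)/g$ to $w$.

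By \eqref{eq:target}, the pair used in an update has $\ip{w^*-w}{A_y-A_u}\ge2\mu$. Also $\|A_y-A_u\|^2\le2\Delta$. Each update therefore decreases $\|w^*-w\|^2$ by at least
\[
\frac{4\mu}{g}-\frac{2\Delta}{g^2}\ge\frac{2\mu}{g}\ge\frac{\mu^2}{\Delta}.
\]
The procedure stops after $j\le\Delta\|w^*\|^2/\mu^2\le|S|/\kappa$ updates. Let $(y_1,u_1),\dots,(y_j,u_j)$ be the pairs used. At the end, the score
\[
s(v)=g\ip{\tau+w}{A_v}=g\ip\tau{A_v}+\sum_{i=1}^j\bigl(T^{y_iv}-T^{u_iv}\bigr)
\]
is strictly larger at every node of $U\cap V'$ with label $+1$ than at every node of $U\cap V'$ with label $-1$.

Let $h$ be the smallest score of a node of $U\cap V'$ with label $+1$, or $+\infty$ if there is none. Thresholding at $h$ reproduces $\sigma$ on $U\cap V'$. The nodes of $U\cap V'$ at which this prediction differs from $\tau$ are exactly $F\cap U\cap V'=S$.

\textbf{Step 4: the template.}
Form a multiset from the nodes of $R$, marked $\ast$, the nodes $y_i$, marked $1$, and the nodes $u_i$, marked $-1$. Since $\kappa\le\mu/4$, it has $|R|+2j\le\frac94|S|/\kappa$ elements. It is connected by steps of length at most $7$, because each $y_i$ and $u_i$ is within distance $2$ of $R$.

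A depth-first traversal of a spanning tree of the multiset gives a sequence of length $t\le5|S|/\kappa$, with consecutive nodes at distance at most $7$. Give each element its mark at its first visit and the mark $0$ at later visits. With $g$ and $h$ as above, this is a template with candidate set $S$.

By \eqref{eq:kappa},
\[
24\,t\log D\le\frac{120\,|S|\log D}{\kappa}\le p|S|\le2\log n .
\]
This gives both conditions for admissibility. \qed

\section{Proof of Lemma~\ref{lem:degrees}}

Given $X_v$, the indicators $A_{vw}$, $w\ne v$, are independent. Since their sum has mean at most $M\ell$,
\[
\Prob(\deg v\ge M'\ell)\le(eM/M')^{M'\ell}\le n^{-2}.
\]

By Chernoff bounds, except with probability $n^{-c'}$ for some $c'>0$, the node $v$ has at least $(\theta_1-\epsilon/2)\ell$ neighbors in its own community and at most $(\theta_2+\epsilon/2)\ell$ in the other. In that case its degree is at least $d$ and its margin is at least $\beta$. By Markov's inequality, at most $n^{1-c'/2}$ nodes fail, except with probability $n^{-c'/2}$.

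Finally, since $\theta_1/\theta_2=1+\rho$ and $\theta_2/\theta_1=1-\lambda$,
\[
\E\bigl[(\theta_1/\theta_2)^{-m_v(\sigma)}\bigr]\le\exp\bigl(\rho\theta_2\ell-\lambda(\theta_1\ell-1)\bigr)\le e .
\]
We have $2\mu-\beta=-(\theta_1-\theta_2-3\epsilon)\ell$. Markov's inequality gives
\[
\Prob\bigl(m_v(\sigma)<2\mu-\beta\bigr)\le e\,n^{-(\theta_1-\theta_2-3\epsilon)\log(\theta_1/\theta_2)}\le e\,n^{-1-\delta}.
\]
Union bounds over $v$ complete the proof. \qed

\section{Proof of Lemma~\ref{lem:upper}}

The nodes of a connected subgraph of order $m$ can be listed as $v_1,\dots,v_m$ so that each $v_i$ with $i\ge2$ is adjacent to some $v_{\pi(i)}$ with $\pi(i)<i$. Fix $m$, a list of distinct nodes, the map $\pi$, and the positions in the list of the $2k$ entries of the configuration. Let $\mathcal T$ be the event that the $m-1$ edges prescribed by $\pi$ are present.

Condition on the features of the listed nodes and on all edges among them. This determines whether $\mathcal T$ occurs. The factor of $\Lambda$ at an unlisted node $w$ depends only on $X_w$ and on the edges from $w$ to the list. These factors are therefore conditionally independent.

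Apply Definition~\ref{def:lbm} to each entry of the configuration and average within each tuple. Omitting the listed nodes lowers an expected number of neighbors by at most $m$. The conditional expectations thus satisfy
\[
\sum_{w\text{ unlisted}}\E C_w\le2\theta_2\ell,\qquad
\sum_{w\text{ unlisted}}\E O_w\ge2(\theta_1\ell-1-m).
\]
Using $1+x\le e^x$ and $\rho\theta_2=\lambda\theta_1$, the product of the unlisted factors has conditional expectation at most $e^{2\lambda(m+1)}\le e^{4m}$. Each listed factor is at most $\theta_1/\theta_2$. By Markov's inequality,
\[
\Prob\bigl(\mathcal T,\ \Lambda\ge n^{1+\delta}\bigr)\le\Prob(\mathcal T)\,(e^4\theta_1/\theta_2)^m\,n^{-1-\delta}.
\]

For fixed $\pi$, the sum of $\Prob(\mathcal T)$ over all lists is at most $n(M\ell)^{m-1}$. Indeed, $v_m$ is a leaf of the prescribed tree. Given the features of the earlier nodes, the probabilities of its edge sum to at most $M\ell$ over the choices of $v_m$. Repeat this for $v_{m-1},\dots,v_2$.

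There are at most $m^m$ maps $\pi$ and at most $m^{2k}$ choices of positions. With $m_1=\delta\ell/(3\log\ell)$, the total failure probability is at most
\[
n^{-\delta}\sum_{m\le m_1}m^{2k}\Bigl(\frac{e^4\theta_1}{\theta_2}\,M\ell\,m\Bigr)^m
\le n^{-\delta}\exp\bigl((2+o(1))\,m_1\log\ell\bigr)=n^{-\delta/3+o(1)} . \qquad\qed
\]

\section{Proof of Lemma~\ref{lem:lowerLambda}}

Put $e_w=O_w-C_w$ and $x_w=(\rho-\lambda)C_w\ge0$. Then $e_w=\sigma_wz_w$, and the factor of $\Lambda$ at $w$ equals $1+x_w-\lambda e_w$.

Both $1+x_w$ and $1+x_w-\lambda e_w$ are at least $\theta_2/\theta_1$, and $\lambda<1$. Taylor's theorem therefore gives
\begin{align*}
\log(1+x_w-\lambda e_w)
&\ge\log(1+x_w)-\frac{\lambda e_w}{1+x_w}-\frac{\theta_1^2}{2\theta_2^2}\,e_w^2\\
&\ge\log(1+x_w)-\lambda e_w-x_w|e_w|-\frac{\theta_1^2}{2\theta_2^2}\,e_w^2 .
\end{align*}
Since $\rho-\lambda=\lambda(\theta_1/\theta_2-1)$ and $\lambda C_w\in[0,1]$, concavity of the logarithm gives
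\[
\log(1+x_w)\ge\lambda C_w\log(\theta_1/\theta_2).
\]
Summing over $w$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:logL}
\log\Lambda\ge\lambda\log\frac{\theta_1}{\theta_2}\sum_wC_w-\lambda\ip\sigma z
-\rho\Bigl(\sum_wC_w^2\Bigr)^{1/2}\|z\|-\frac{\theta_1^2}{2\theta_2^2}\|z\|^2 .
\end{equation}

The sum $\sum_w(O_w+C_w)$ is the average degree of the first tuple plus that of the second. It lies between $2d$ and $2M'\ell$. Also $\sum_w(O_w-C_w)=\ip\sigma z\le3\mu$. Hence
\[
\sum_wC_w\ge(\theta_1-3\epsilon)\ell,\qquad\sum_wC_w^2\le2M'\ell .
\]
Because $\lambda\theta_1\log(\theta_1/\theta_2)=I$, inequality \eqref{eq:logL} yields
\[
\frac{\log\Lambda}{\ell}\ge I-3\epsilon\log\frac{\theta_1}{\theta_2}-3\epsilon-2\rho\sqrt{2M'\epsilon}-\frac{2\theta_1^2}{\theta_2^2}\,\epsilon .
\]
As $\epsilon\le1$, the right-hand side is at least $I-B\sqrt\epsilon$ for a suitable $B=B(\theta_1,\theta_2,M)$. \qed

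\section{Proof of Theorem~\ref{thm:lower}}

We use a standard change of measure. By fixing the internal randomness, we may assume that the algorithm is deterministic. Let $Y$ be what it observes before making queries.

\begin{lemma}\label{lem:swap}
Suppose that with probability $1-o(1)$ the pair $(Y,\sigma)$ has the following property. For every set $L$ of at most $q$ nodes, there are at least $J$ labelings $\sigma'$ that agree with $\sigma$ on $L$ and satisfy $\Prob(Y,\sigma')\ge\gamma\,\Prob(Y,\sigma)$. Then the algorithm returns $\sigma$ within $q$ queries with probability at most $1/(J\gamma)+o(1)$.
\end{lemma}

\begin{proof}
Take a pair $(Y,\sigma)$ with this property on which the algorithm succeeds within $q$ queries, and let $L$ be its query set. On each associated pair $(Y,\sigma')$, the algorithm receives the same answers and returns $\sigma$. The families associated with distinct successful pairs are therefore disjoint. Each family has probability at least $J\gamma\,\Prob(Y,\sigma)$, and these probabilities sum to at most $1$.
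\end{proof}

\textbf{Part (i).}
Choose $\epsilon>0$ with $(\theta_1-\theta_2+\epsilon)\log(\theta_1/\theta_2)<1$. With probability $1-o(1)$, all but $o(n)$ nodes have $m_v(\sigma)\le(\theta_1-\theta_2+\epsilon)\ell$. Outside any set of $(1/2-c)n$ nodes, each community then has at least $cn/2$ such nodes. Exchanging the labels of two of them, $u$ and $v$, one from each community, gives $J\ge c^2n^2/4$ balanced labelings.

Let $p_1$ and $p_2$ be the two edge probabilities. For a fixed graph, the likelihood of a balanced labeling is proportional to $\omega$ raised to the number of edges inside communities, where
\[
\omega=\frac{p_1(1-p_2)}{p_2(1-p_1)}=(1+o(1))\frac{\theta_1}{\theta_2}.
\]
The exchange lowers that number by $m_u(\sigma)+m_v(\sigma)+2A_{uv}$. We may thus take
\[
\gamma=n^{-2(\theta_1-\theta_2+\epsilon)\log(\theta_1/\theta_2)-o(1)}.
\]
Then $J\gamma\to\infty$, and Lemma~\ref{lem:swap} applies with $Y=G$.

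\textbf{Part (ii).}
Let $N=\lceil n/(2(\theta_1-\theta_2)\ell)\rceil$, and let the features be uniform on $[N]$. Call a nonempty set of all nodes with a given label and a given feature a \emph{group}. Make each group a clique, and join every other pair with probability $2\theta_2\ell/n$, regardless of the labels.

A node expects exactly $\theta_2\ell$ neighbors in the other community, and between $\theta_1\ell-o(1)$ and $\theta_1\ell$ in its own. So the model belongs to $\mathcal M_n(\theta_1,\theta_2,\theta_1+\theta_2)$.

Reveal to the algorithm the unlabeled partition $\Pi$ into groups, and let $Y=(G,\Pi)$. Given $\Pi$, the graph is independent of $\sigma$. By symmetry under permutations of the nodes, exchanging the labels of two groups of equal size and opposite labels preserves $\Prob(Y,\sigma)$.

Let $N_j^{+}$ and $N_j^{-}$ count the groups of size $j$ in the two communities. They have the same mean, and changing one feature changes each by at most $2$. By the bounded differences inequality, with probability $1-o(1)$ both are within $n^{2/3}$ of their mean for all $1\le j\le\ell^2$. The size of a given cell is binomial with mean of order $\ell$, so these means sum to $(1-o(1))N$. Hence there are
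\[
\sum_{j\ge1}\min\{N_j^+,N_j^-\}=(1-o(1))N
\]
disjoint pairs of groups with equal sizes and opposite labels. Any set of at most $N/2$ nodes avoids at least $N/3$ of these pairs. Apply Lemma~\ref{lem:swap} with $q=N/2$, $J=N/3$ and $\gamma=1$. \qed

\section{Proof of Theorem~\ref{thm:graphs}(ii)}

We use the following consequence of the enumeration formula of McKay and Wormald~\cite{mw}. Consider integer sequences $d_1,\dots,d_N$ with even sum and $|d_i-(N-1)/2|\le2\sqrt N$, and put $\alpha=\sum_id_i/(N(N-1))$. Uniformly over such sequences, as $N\to\infty$, the number of labeled graphs with these degrees is
\begin{equation}\label{eq:mw}
\Theta(1)\,\bigl(\alpha^\alpha(1-\alpha)^{1-\alpha}\bigr)^{\binom N2}\prod_{i=1}^N\binom{N-1}{d_i}.
\end{equation}

\begin{lemma}\label{lem:signed}
There is $N_0$ such that for each $N\ge N_0$ there is a symmetric $N\times N$ matrix $\mathbf H$, with zero diagonal and other entries $\pm1$, for which at least $1.1^N$ vectors $x\in\{\pm1\}^N$ satisfy $x_i(\mathbf Hx)_i\ge\sqrt N/100$ for all $i$.
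\end{lemma}

\begin{proof}
Choose $\mathbf H$ uniformly at random. By symmetry, the expected number of such vectors is $2^N$ times the probability that all row sums $s_i$ are at least $\sqrt N/100$. Here $s_i=2d_i-(N-1)$, where $d_i$ is the degree of $i$ in the graph of positive entries. Let $\bar s$ be the average row sum.

We have $\log(2\alpha^\alpha(1-\alpha)^{1-\alpha})\ge2(\alpha-1/2)^2$ and $\alpha-1/2=\bar s/(2(N-1))$. By \eqref{eq:mw}, a degree sequence with even sum and all $s_i\in[\sqrt N/100,\,3\sqrt N]$ has probability at least
\[
\Omega(1)\,e^{\bar s^2/4}\prod_{i=1}^N2^{-(N-1)}\binom{N-1}{d_i}.
\]
The last product is the law of independent $\mathrm{Bin}(N-1,1/2)$ variables.

Under that law and for large $N$, the central limit theorem shows that each $s_i$ lies in the stated interval with probability at least $0.49$, and has conditional mean at least $0.75\sqrt N$ there. Conditionally on all $s_i$ lying in the interval, $\bar s\ge0.7\sqrt N$ with probability $1-o(1)$, and $\sum_i d_i$ is even with probability $1/2+o(1)$.

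The expected number of vectors is therefore at least $\Omega(1)\,(0.98\,e^{0.1225})^N$. Since $0.98\,e^{0.1225}>1.107$, this exceeds $1.1^N$ for large $N$.
\end{proof}

Set $r=\lceil2\cdot10^4\beta^2/\Delta\rceil$ and $N=\lfloor\Delta/r\rfloor$.

Suppose first that $N\ge N_0$, and take $\mathbf H$ from Lemma~\ref{lem:signed}. Build a graph with $r$ nodes of each type $(i,a)\in[N]\times\{\pm1\}$. Join two nodes of types $(i,a)$ and $(j,b)$ when $H_{ij}=ab$. All degrees equal $r(N-1)\le\Delta$.

For a vector $x$ from the lemma, give the nodes of type $(i,a)$ the label $ax_i$. Their margin is
\[
r\,x_i(\mathbf Hx)_i\ge\frac{r\sqrt N}{100}\ge\frac{\sqrt{r\Delta/2}}{100}\ge\beta ,
\]
where we used $rN\ge\Delta/2$. A disjoint union of copies of this graph, with $n$ nodes in total, has at least $1.1^{n/(2r)}$ labelings whose margins are all at least $\beta$. Moreover $1/r=\Omega(\min\{1,\Delta/\beta^2\})$.

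If $N<N_0$, then $\Delta=O(\beta)$. In this case take disjoint cliques of order $\beta+1$. The $2^{n/(\beta+1)}$ labelings that are constant on each clique have all margins equal to $\beta$, and $1/(\beta+1)=\Omega(\Delta/\beta^2)$.

In both cases there are at least $2^{2q}$ valid labelings, where $q=cn\min\{1,\Delta/\beta^2\}$ and $c$ is a small absolute constant. Draw $\sigma$ uniformly among them. A deterministic algorithm has at most $2^q$ possible outputs on runs with at most $q$ queries, so it succeeds within $q$ queries with probability at most $2^{-q}$. Averaging over the internal randomness gives the same bound for randomized algorithms. \qed

\end{document}
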